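# HOW OFTEN IS A DISCRETE LOCAL MINIMIZER SPURIOUS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for a monotone semilinear elliptic equation on a convex polygon or polyhedron, with constant nonzero control bounds, is discretized by lowest order finite elements on a quasi-uniform mesh of size $h$. The regularization parameter varies in a compact interval, and the desired state in a bounded part of a sufficiently rich finite-dimensional affine space. We prove that, outside a set of data of measure $O(h^2)$, the discrete and the continuous local minimizers correspond one-to-one at distance $O(h)$, and every discrete local minimizer passes an a-posteriori test. Neither second-order conditions nor properties of the active sets are assumed. For a fixed regularization parameter we obtain the measure bound $O(h)$. The order $h^2$ is exact: for $-\Delta y+y^3=u$ on the unit square and suitable bounds, spurious minimizers occur on a set of measure at least $ch^2$.

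**1. Introduction.** This paper is about the local minimizers of the following problem (P). Minimize
$$J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$
among all pairs that solve
$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega\tag{1.2}$$
and obey
$$a\le u\le b\quad\text{a.e. in }\Omega.\tag{1.3}$$
We call $(\nu,y_d)$ the data.

Problems of this type can have several local minimizers, see Pighin [13]. The usual error analysis, as in Arada, Casas and Tröltzsch [3], starts from one that satisfies a sufficient second-order condition. Its constants depend on this unknown minimizer. Mittelmann [11] tested the condition on discrete Hessians.

Rösch and Wachsmuth [15] gave a rigorous argument in the opposite direction. If the second derivative at a computed solution is coercive with a large enough constant $\delta$, then (P) has a local minimizer nearby. In general, their criterion [15, Corollary 6.7] needs $\delta\ge ch^{1/2}$. The method was developed further in [16] and, for finitely many controls, by Akindeinde and Wachsmuth [2]. Other explicit criteria are due to Ahmad Ali, Deckelnick and Hinze [1] for global optimality, and to Fuica and Jork [8] for $\nu=0$.

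All these results are conditional. We ask how often verification is possible: *on a given mesh, how large is the set of data for which the discretization invents a local minimizer, loses one, or produces one that cannot be verified?*

For smooth finite-dimensional programs, degenerate data form a null set by Spingarn and Rockafellar [18]. Demmel [6] and Yomdin [21] estimated the measure of nearly degenerate data for algebraic and for smooth maps. The optimality system of (P), however, is only Lipschitz continuous, and estimates must be uniform in $h$. We know of no earlier bound for the set in question.

Under the assumptions below, we show that this set has measure $O(h^2)$ in every sufficiently rich finite-dimensional family of data in which $\nu$ varies too (Theorem 7.1). This order is attained (Theorem 8.1). The test behind the result takes active constraints into account. In the situation of [15] it lowers the requirement to $\delta\ge Ch$, and this order is optimal as well.

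Sections 2 and 3 introduce the optimality conditions, the test quantity and the plan of the proof. Section 4 estimates the discretization error. The test is justified in Section 5, and the set where it fails is estimated in Section 6. Section 7 contains the main theorem and Section 8 the example.

**Assumptions.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$.

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded convex polygon or polyhedron. The operator $Ay=-\sum\partial_i(a_{ij}\partial_jy)+c_0y$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le c_0\in L^\infty$.

**(A2)** $f\in C^2(\mathbb R)$ satisfies $f(0)=0$ and $f'\ge0$, and $f''$ is locally Lipschitz. The bounds $a<b$ are real numbers with $ab\ne0$.

**(A3)** On a quasi-uniform family of conforming triangulations, $V_h\subset H_0^1$ consists of the continuous piecewise linear functions and $U_h$ of the piecewise constant functions. Integrals are evaluated exactly.

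**(A4)** The data satisfy $0<\nu_1\le\nu\le\nu_2$ and $\|y_d\|\le R$.

Throughout, $h\le h_0$. Unless stated otherwise, $h_0$ and the positive constants $c,C$ depend only on $\Omega,A,f,a,b,\nu_1,\nu_2,R$, on the mesh family, and on explicitly mentioned bounds. They do not depend on the particular data or solution.

**2. State equation and optimality conditions.** An index $k\in\{0,h\}$ lets us treat both problems at once. Put $V_0=H_0^1$ and $U_0=L^2$. Let $P_k$ be the orthogonal projection onto $U_k$, and $\Pi$ the pointwise projection onto $[a,b]$.

Let $S_ku\in V_k$ solve (1.2) with test functions in $V_k$. For $0\le\mu\in L^\infty$, let $G_k^\mu v\in V_k$ be the corresponding solution of $(A+\mu)z=v$, and put $G_k=G_k^0$. The operators $G_k^\mu$ are self-adjoint in $L^2$, and
$$G_k\omega=G_k^\mu(\omega+\mu G_k\omega),\qquad S_ku-S_ku'=G_k^\mu(u-u').\tag{2.1}$$
In the second identity, $\mu$ is the difference quotient of $f$ between the two states. For $\|\mu\|_\infty$ and $\|u\|$ bounded, we use the standard estimates (see [9, 5, 3])
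$$\begin{gathered}
\|G_k^\mu v\|_\infty+\|G_k^\mu v\|_{H^1}+\|G_0^\mu v\|_{H^2}\le C\|v\|,\\
\|(G_h^\mu-G_0^\mu)v\|+h^{3/2}\|(G_h^\mu-G_0^\mu)v\|_\infty\le Ch^2\|v\|,\\
\|S_ku\|_\infty\le C,\qquad\|S_hu-S_0u\|\le Ch^2.
\end{gathered}\tag{2.2}$$

Put $\tau=1/\nu$ and $g=\tau y_d$. Problem $(P_k)$ is to minimize
$$j_k(u)=\tfrac12\|u\|^2+\tfrac\tau2\|S_ku\|^2-(g,S_ku)$$
over $U_{ad}^k=\{u\in U_k:a\le u\le b\}$. Up to a constant, $j_k$ equals $J/\nu$. Thus $(P_0)$ is (P), and $(P_h)$ is the discretization considered in [15].

We write the first-order conditions as one equation, in the spirit of Robinson's normal map [14]. To $w\in L^2$ we attach
$$q=G_kw,\qquad u=u_k(w)=\Pi P_kq,\qquad y=y_k(w)=S_ku,$$
$$\mathcal N_k(w,\tau)=f'(y)q+\tau y,\qquad F_k(w,\tau)=w+\mathcal N_k(w,\tau).$$
The equation
$$F_k(w,\tau)=g\tag{2.3}$$
gives $q=G_k^{f'(y)}(g-\tau y)$. Hence $-\nu q$ is the adjoint state, and $u=\Pi P_kq$ is the projection formula. Conversely, a stationary point determines the solution $w=g-\tau y-f'(y)q$. We therefore identify the stationary points of $(P_k)$ with the solutions of (2.3). All of them satisfy $\|w\|\le\rho$ with a fixed $\rho$.

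Since admissible states are uniformly bounded, $\|\mathcal N_k(w,\tau)\|\le C(1+\|q\|)$ for all $w$ and bounded $\tau$. In the following estimate and in Sections 3 and 4, $(w,\tau)$ ranges over a bounded subset of $L^2\times\mathbb R$. By (2.1) and (2.2),
$$\|y-y'\|_\infty\le C\|q-q'\|,\qquad\|\mathcal N_k(w,\tau)-\mathcal N_k(w',\tau')\|\le C(\|q-q'\|+|\tau-\tau'|).\tag{2.4}$$
With $z_v=G_k^{f'(y)}v$, define
$$Q_k(w,\tau)[v]=\|v\|^2+\int_\Omega(\tau+f''(y)q)\,z_v^2\,dx.$$
At a solution of (2.3), this is $j_k''(u)v^2$.

**3. The margin of a stationary point.** Let $I(s)=\{x:a-s<P_kq(x)<b+s\}$. For $s>0$, its complement is a strongly active set in the sense of Dontchev, Hager, Poore and Yang [7]. For $s\ge0$, let $\lambda(s)=\lambda(w,\tau;s)$ be the largest number $\lambda\le1$ such that
$$Q_k(w,\tau)[v]\ge\lambda\|z_v\|^2\quad\text{for all }v\in U_k\text{ vanishing outside }I(s).$$
It is nonincreasing in $s$ and bounded below. We define the *margin* by
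$$m=m(w,\tau)=\int_0^1(\lambda(s)-s)_+\,ds.\tag{3.1}$$
For $k=h$, $\lambda$ is a step function given by generalized eigenvalues of principal submatrices of the reduced Hessian. So $m$ can be computed from the discrete solution.

Every local minimizer has $\lambda(0)\ge0$. Indeed, bounded $v$ supported in $I(-1/n)$ are feasible directions with both signs, and they are dense in the relevant subspace. Moreover, $Q_k[v]\ge\|v\|^2-C\|z_v\|^2$. Hence $m>0$ is equivalent to the existence of $s,\delta>0$ with
$$Q_k[v]\ge\delta\|v\|^2\quad\text{for all }v\in U_k\text{ vanishing outside }I(s).\tag{SSC}$$

Our plan is to prove two statements.

- A stationary point of either problem with $m\ge C_*h^2$ is close to a local minimizer of the other problem.
- The data for which some local minimizer has $m\le\eta$ have measure $O(\eta)$, uniformly in $h$.

The integral in (3.1) is what makes the two statements fit together. It is analogous to the averaged Kantorovich conditions of Wang [19]. Both proofs use the next two lemmas.

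LEMMA 3.1. *Let primes refer to a second pair $(w',\tau')$. If $I'(s')\subset I(s)$, then*
$$\lambda(w',\tau';s')\ge\min\{1,\ \lambda(w,\tau;s)+\tau'-\tau-C\|q'-q\|_\infty\}.$$

*Proof.* Let $v\in U_k$ vanish outside $I'(s')$, and let $z,z'$ be its two linearized states. Then $z-z'=G_k^{f'(y)}\big((f'(y')-f'(y))z'\big)$, so $\|z-z'\|\le C\|q'-q\|_\infty\|z'\|$. With $\lambda=\lambda(w,\tau;s)$ we get
$$\begin{aligned}Q_k(w',\tau')[v]-(\lambda+\tau'-\tau)\|z'\|^2&=\|v\|^2+\int_\Omega(\tau-\lambda+f''(y')q')z'^2\,dx\\&\ge Q_k(w,\tau)[v]-\lambda\|z\|^2-C\|q'-q\|_\infty\|z'\|^2.\end{aligned}$$
Finally, $Q_k(w,\tau)[v]\ge\lambda\|z\|^2$. □

The role of the derivative of $F_k$ is played by
$$\mathcal L\omega=\omega+f'(y)G_k\omega+(\tau+f''(y)q)z_v,\qquad v=\mathbf 1_{I(0)}P_kG_k\omega.\tag{3.2}$$

LEMMA 3.2. *We have $\|\mathcal L\omega-\omega\|\le C\|G_k\omega\|$ and $(\mathcal L\omega,z_v)=Q_k[v]$. Suppose that $w_t$ and $u_k(w_t)$ are differentiable in $L^2$ at some $t$, with $w_t=w$ and $\dot w=\omega$. Then $\dot u=v$, $\dot y=z_v$ and $\frac d{dt}F_k(w_t,\tau)=\mathcal L\omega$.*

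*Proof.* The estimate follows from (2.2). By (2.1), $(\omega+f'(y)G_k\omega,z_v)=(G_k\omega,v)=\|v\|^2$, which gives the identity. On $I(0)$ we have $\dot u=P_k\dot q$. Elsewhere $u$ equals $a$ or $b$, so its two-sided derivative vanishes. The chain rule gives the rest. □

**4. Finite element discretization.** We need that $F_h$ approximates $F_0$ to second order. This is the superconvergence effect found by Meyer and Rösch [10] under an assumption on the active set. In place of that assumption we use the regularity of positive parts, see Savaré [17].

LEMMA 4.1. *We have $\|u_h(w)-u_0(w)\|\le Ch$ and*
$$\|y_h(w)-y_0(w)\|+\|F_h(w,\tau)-F_0(w,\tau)\|\le Ch^2,\tag{4.1}$$
$$|Q_h(w',\tau)[v]-Q_0(w,\tau)[v]|\le C(\|w'-w\|+h^2)\|v\|^2\quad\forall v\in L^2.\tag{4.2}$$

*Proof.* Let $q=G_0w$. We first show
$$\|\Pi P_hq-P_h\Pi q\|_{L^1}\le Ch^2.\tag{4.3}$$
For smooth convex $\psi$ with $|\psi'|\le1$,
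$$\int_\Omega\psi''(q)|\nabla q|^2dx=-\int_\Omega(\psi'(q)-\psi'(0))\Delta q\,dx\le C.$$
Hence $\|D^2\psi(q)\|_{L^1}\le C$. Let $r=q-a$ or $r=q-b$. By approximation, $D^2r_+$ and $D^2r_-$ are measures of mass at most $C$.

On an open element $T$, one of the functions $r_\pm$ vanishes, together with its gradient, on at least half of $T$. Two applications of the Poincaré inequality in $BV(T)$ give
$$\int_T|(P_hr)_+-P_h(r_+)|=\min\Big\{\int_Tr_+,\int_Tr_-\Big\}\le Ch^2\big(|D^2r_+|+|D^2r_-|\big)(T).$$
Since $\Pi q=a+(q-a)_+-(q-b)_+$, summation yields (4.3).

Now split
$$u_h(w)-u_0(w)=(\Pi P_hG_hw-\Pi P_hq)+(\Pi P_hq-P_h\Pi q)+(P_h\Pi q-\Pi q).$$
Each term is $O(h)$ in $L^2$. Tested with $\varphi\in H^2\subset L^\infty$, each is at most $Ch^2\|\varphi\|_{H^2}$; in the last one, $\varphi$ may be replaced by $\varphi-P_h\varphi$. By duality, $\|G_0^\mu(u_h(w)-u_0(w))\|\le Ch^2$. With (2.1) and (2.2) this proves (4.1).

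Consequently the coefficients $f'(y)$ and $f''(y)q$ of the two forms differ by at most $C(\|w'-w\|+h^2)$ in $L^2$. Together with (2.2), in particular $\|z_v\|_\infty\le C\|v\|$, this gives (4.2). □

**5. Existence of a local minimizer.** As in [15], we trap a minimizer inside a sphere. The sphere will lie in the state space, and the objective is replaced by an envelope of Moreau type,
$$\Psi_k(\zeta)=\min_{u\in U_{ad}^k}\Big\{j_k(u)+\tfrac K2\|S_ku-\zeta\|^2\Big\},\qquad\zeta\in L^2.\tag{5.1}$$
Put $H_k=F_k(\cdot,\tau+K)$ and $B=\{w:\|w\|<\rho+1\}$.

LEMMA 5.1. *There is a constant $K\ge1$ such that*
$$\|w-w'\|\le C\|H_k(w)-H_k(w')\|\quad\forall w,w'\in B.\tag{5.2}$$
*If $w\in B$ and $H_k(w)=g+K\zeta$, then $u_k(w)$ attains the minimum in (5.1).*

*Proof.* Let brackets denote differences between the quantities belonging to $w$ and $w'$, and let $\mu$ be the difference quotient of $f$. Then
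$$[H_k]=[w]+\mu[q]+(\tau+K+\beta)[y],$$
where $\|\beta\|_\infty$ is bounded independently of $K$. The monotonicity of $\Pi$ and (2.1) give
$$0\le([u],[q])=([y],[w]+\mu[q]).$$
For $K\ge\|\beta\|_\infty+1$ it follows that $\|[y]\|\le\|[H_k]\|$. This bounds $[w]+\mu[q]$, then $[q]$ by (2.1), and then $[w]$.

For the second claim, let $u'\in U_{ad}^k$ have the state $y'$. By (2.1), the functional in (5.1) changes from $u$ to $u'$ by
$$\tfrac12\|u'-u\|^2+(u-q,u'-u)+\tfrac{\tau+K}2\|y'-y\|^2+\big(q,f(y')-f(y)-f'(y)(y'-y)\big).$$
The second term is nonnegative, and for large $K$ the third dominates the fourth. □

THEOREM 5.2. *There is a constant $C_*$ with the following property. Let $\{k,l\}=\{0,h\}$, and let $\bar u=u_k(\bar w)$ be a stationary point of $(P_k)$ with state $\bar y$ and margin*
$$m\ge C_*h^2.\tag{5.3}$$
*Then there is a radius $r$ with $ch^2\le r\le Ch^2/\sqrt m$ such that:*

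(a) *$\bar u$ is a local minimizer of $(P_k)$, and it is the only stationary point with $\|S_ku-\bar y\|\le2r$;*

(b) *$(P_l)$ has a local minimizer $\hat u=u_l(\hat w)$ with $\|S_l\hat u-\bar y\|<r$ and $\|\hat w-\bar w\|+\|\hat u-\bar u\|\le Ch$.*

*Proof.* Let $i\in\{0,h\}$. On $B$, the map $H_i$ is an injective compact perturbation of the identity, hence open by Schauder's invariance of domain theorem. By (5.2), $H_i(B)$ therefore contains a ball of fixed radius about $H_i(\bar w)$. We have $H_k(\bar w)=g+K\bar y$, and $H_l(\bar w)$ differs from this by $O(h^2)$.

So there is a fixed $r_0>0$ such that $H_i(w)=g+K\zeta$ has a unique solution $w_i(\zeta)\in B$ for $\|\zeta-\bar y\|<r_0$. It is Lipschitz in $\zeta$, and $w_k(\bar y)=\bar w$. By Lemma 5.1, a minimizer in (5.1) depends continuously on $\zeta$. Thus $\Psi_i$ is differentiable, with
$$\nabla\Psi_i(\zeta)=K\big(\zeta-y_i(w_i(\zeta))\big)=F_i(w_i(\zeta),\tau)-g.\tag{5.4}$$
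From (4.1) and (5.2) we obtain
$$\|w_l(\zeta)-w_k(\zeta)\|+\|\nabla\Psi_l(\zeta)-\nabla\Psi_k(\zeta)\|\le C_1h^2.\tag{5.5}$$

Let $\phi(s)=\lambda(\bar w,\tau;s)-s$ and $s_*=\sup\{s:\phi(s)>0\}$. Monotonicity of $\lambda$ gives $s_*-s\le\phi(s)\le1$ on $(0,s_*)$, whence $s_*^2/2\le m\le s_*$.

Consider a ray $\zeta_t=\bar y+tn$ with $\|n\|=1$, and put $w_t=w_k(\zeta_t)$. Since $\|q_t-\bar q\|_\infty\le Ct$, Lemma 3.1 yields $\lambda(w_t,\tau;0)\ge\phi(C_2t)$ with a constant $C_2$. We set
$$C_*=8C_1C_2,\qquad r=4C_1h^2s_*/m.$$
Then $r$ has the asserted bounds and $2C_2r\le s_*$. Also $r\le Ch$, so $2r<r_0$ for small $h_0$.

The Lipschitz curves $w_t$ and $u_k(w_t)$ are differentiable almost everywhere. By (5.4) and Lemma 3.2, $\frac d{dt}\nabla\Psi_k(\zeta_t)=K(n-\dot y)=\mathcal L\dot w$. Testing with $n=\dot y+(n-\dot y)$, we find for almost all $t<2r$
$$\frac d{dt}(\nabla\Psi_k(\zeta_t),n)=Q_k[\dot u]+K\|n-\dot y\|^2\ge\phi(C_2t)\big(\|\dot y\|^2+\|n-\dot y\|^2\big)\ge\tfrac12\phi(C_2t).$$
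As $\phi$ decreases, its mean over $(0,C_2t)$ is at least $m/s_*$. Since $\nabla\Psi_k(\bar y)=0$,
$$(\nabla\Psi_k(\zeta_t),n)\ge\frac{tm}{2s_*}\qquad(0\le t\le2r).\tag{5.6}$$

If $\|S_ku-\bar y\|\le2r$, then $j_k(u)\ge\Psi_k(S_ku)\ge\Psi_k(\bar y)=j_k(\bar u)$. If such a $u$ is stationary, its solution of (2.3) is $w_k(S_ku)$, so $\nabla\Psi_k(S_ku)=0$. By (5.6), $S_ku=\bar y$ and hence $u=\bar u$. This proves (a).

Joint minimization in $(u,\zeta)$ shows that $\Psi_l$ attains its minimum over $\|\zeta-\bar y\|\le r$ at some $\hat\zeta$. By (5.5) and (5.6), the outer normal derivative of $\Psi_l$ on the sphere is at least $C_1h^2$. So $\hat\zeta$ is an interior point. Put $\hat w=w_l(\hat\zeta)$. Then (5.4) gives $S_l\hat u=\hat\zeta$, and
$$j_l(\hat u)=\Psi_l(\hat\zeta)\le\Psi_l(S_lu)\le j_l(u)\quad\text{whenever }\|S_lu-\bar y\|\le r.$$
The error bounds follow from (5.5), Lemma 4.1 and $r\le Ch$. □

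COROLLARY 5.3. *Let a stationary point of $(P_h)$ satisfy $Q_h[v]\ge\delta\|v\|^2$ on all of $U_h$, where $C_3h\le\delta\le1$ and $C_3$ is a sufficiently large constant. Then (P) has a local minimizer within distance $Ch$ at which $Q_0[v]\ge\frac\delta2\|v\|^2$ for all $v\in L^2$.*

*Proof.* Here $\lambda(s)\ge c\delta$ for all $s$, so $m\ge c\delta^2$ and Theorem 5.2 applies. By duality and (2.2), $\|G_h^\mu(v-P_hv)\|\le Ch\|v\|$. With (4.2) we get $Q_0[v]\ge Q_h[P_hv]+\|v-P_hv\|^2-Ch\|v\|^2$. □

**6. Estimation of the exceptional set.** Let $\mathcal B_k(\eta)$ be the set of data in (A4) for which (2.3) has a solution with $\lambda(0)\ge0$ and $m\le\eta$.

Directions supported in $I(s-1/n)$ remain admissible for $\lambda(s)$ under small changes of $w$. Hence $\lambda(s)$ is upper semicontinuous in $(w,\tau)$, and so is $m$ by Fatou's lemma. Thus $\mathcal B_k(\eta)$ is the continuous image of a Borel set, and is universally measurable.

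We call a finite-dimensional subspace $E\subset L^2$ *rich* if
$$\|G_0v\|_\infty\le\varepsilon_0\|v\|\quad\text{for all }v\perp E,$$
where $\varepsilon_0>0$ is a constant fixed below. The operator $G_0:L^2\to L^\infty$ is compact. Therefore the first $n$ elements of any orthonormal basis span a rich space once $n$ is large. Constants $C_E$ may depend also on $\dim E$.

We consider desired states $\tilde y_d+e$ with $e\in E$. After a translation in $E$ we may assume $\tilde y_d\perp E$ and $\|\tilde y_d\|\le R$. Let $P_E$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$.

The proofs require a small number $\varepsilon>0$, on which the constants $C$ do not depend. Once $\varepsilon$ is fixed, (2.2) allows us to choose $\varepsilon_0$ and $h_0$ such that
$$h^{1/2}\le\varepsilon,\qquad\|G_kv\|_\infty\le\varepsilon\|v\|\quad\text{for }v\perp E,\ k\in\{0,h\}.\tag{6.1}$$

LEMMA 6.1. *For $X=(\xi,\tau)\in E\times\mathbb R$ with $\|\xi\|<\rho+1$ and $|\tau|<\nu_1^{-1}+1$ there is $w(X)$ with*
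$$P_Ew(X)=\xi,\qquad P^\perp F_k(w(X),\tau)=\tau\tilde y_d.$$
*The norm and the Lipschitz constant of $w(\cdot)$ are at most $C$. Every solution $w$ of (2.3) for data $(\nu,\tilde y_d+e)$ in (A4) equals $w(P_Ew,\tau)$.*

*Proof.* We solve $w^\perp=P^\perp(\tau\tilde y_d-\mathcal N_k(\xi+w^\perp,\tau))$ in $E^\perp$. The right-hand side has norm at most $C(1+\varepsilon\|w^\perp\|)$. For small $\varepsilon$ it maps the ball of radius $\max\{\rho,2C\}$ into itself. By (2.4) and (6.1), it is a contraction there with factor $\frac12$, and it is Lipschitz in $X$. □

We write $\lambda(X;s)$ and $m(X)$ for the values at $(w(X),\tau)$, and put $\Phi_\tau(\xi)=P_EF_k(w(X),\tau)$.

LEMMA 6.2. *For every $\tau$ and almost every $\xi$ with $\lambda(X;0)\ge0$,*
$$|\det D\Phi_\tau(\xi)|\le C_E\,\lambda(X;0).$$

*Proof.* By Rademacher's theorem for Hilbert space valued maps, $w(X)$ and $u_k(w(X))$ are differentiable at almost every $\xi$. Since $\|D\Phi_\tau\|\le C$, we may assume that $\lambda=\lambda(X;0)$ is small.

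By compactness, $\lambda$ is attained at some $v$ with $\|z_v\|=1$. The Euler equation reads
$$v=\mathbf 1_{I(0)}P_k\hat q,\qquad\hat q=G_k^{f'(y)}\big((\lambda-\tau-f''(y)q)z_v\big).$$
Put $\omega=(\lambda-\tau-f''(y)q)z_v-f'(y)\hat q$. Then $\hat q=G_k\omega$ and $\mathcal L\omega=\lambda z_v$. Also $1=\|z_v\|\le C\|\omega\|$.

Let $\dot w$ be the derivative of $w(X)$ in the direction $\dot\xi=P_E\omega$. Lemma 3.2 gives $P^\perp\mathcal L\dot w=0$ and $D\Phi_\tau\dot\xi=P_E\mathcal L\dot w$. As $\omega-\dot w\perp E$, Lemma 3.2 and (6.1) yield
$$\|\omega-\dot w\|\le\|P^\perp\mathcal L(\omega-\dot w)\|+C\varepsilon\|\omega-\dot w\|\le\lambda+\tfrac12\|\omega-\dot w\|.$$
Hence $\|D\Phi_\tau\dot\xi\|\le C\lambda$, whereas $C\|\dot\xi\|\ge\|\dot w\|\ge\|\omega\|-2\lambda\ge c$. So one singular value of $D\Phi_\tau$ is at most $C\lambda$. □

The eigenvalue $\lambda$ can jump when the active set moves, so we cannot differentiate it. Instead we find a direction in which it is monotone: we decrease $\nu$ and, at a slower rate, enlarge the active set. Monotonicity in a parameter is also the idea behind Wegner's estimate for random operators [20].

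LEMMA 6.3. *There is a constant $\theta\in(0,\frac12]$ with the following property. Let $X_*=(\xi_*,\tau_*)$ satisfy $\|\xi_*\|\le\rho$ and $\tau_*\in[\nu_2^{-1},\nu_1^{-1}]$. Then there is $d\in E$ with $\|d\|\le1$ such that*
$$\lambda(X';\theta t)\ge\min\{1,\ \lambda(X;0)+(\iota-\tfrac12)t\}$$
*whenever $\iota\in\{0,1\}$, $0<t\le\varepsilon$, and both $X$ and $X'=X+t(d,\iota)$ lie within $5\varepsilon$ of $X_*$.*

*Proof.* Since $ab\ne0$, there is a polynomial $\chi$ with $\chi(0)=0$, $\chi(a)=-2$ and $\chi(b)=2$. Put $q_*=G_0w(X_*)$. As $H^2$ is an algebra, $q_*$ and $\chi(q_*)$ are bounded in $H^2\cap H_0^1\subset C^{0,1/2}(\bar\Omega)$. Let
$$d=\theta P_EA\chi(q_*).$$
The following error terms are measured in $L^\infty$. By (2.2) and (6.1), $G_kd=\theta\chi(q_*)+O(\varepsilon)$. Lemma 6.1 and (6.1) then show that the functions $q,q'$ belonging to $X,X'$ satisfy
$$q'=q+\theta t\chi(q_*)+O(\varepsilon t).\tag{6.2}$$
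Hölder continuity gives $P_kq=q_*+O(\varepsilon)$ and $P_k\chi(q_*)=\chi(q_*)+O(\varepsilon)$. Therefore
$$P_kq'=P_kq+\theta t\chi(P_kq)+O(\varepsilon t).\tag{6.3}$$

First choose $\theta$ small, and then $\varepsilon$ small compared with $\theta$. Then $\|d\|\le1$, and by (6.2) the term $C\|q'-q\|_\infty$ in Lemma 3.1 is at most $t/2$. Moreover, the error in (6.3) is at most $\theta t$, and $s\mapsto s+\theta t\chi(s)$ is increasing on an interval containing $a$, $b$ and the values of $P_kq$.

Thus $P_kq\ge b$ implies $P_kq'\ge b+\theta t$, and $P_kq\le a$ implies $P_kq'\le a-\theta t$. This means $I'(\theta t)\subset I(0)$, and Lemma 3.1 applies. □

THEOREM 6.4. *Let $E$ be rich. For all $\tilde y_d\in L^2$, $k\in\{0,h\}$ and $\eta>0$, the Lebesgue measures in $\mathbb R\times E$ and in $E$ satisfy*
$$\big|\{(\nu,e):(\nu,\tilde y_d+e)\in\mathcal B_k(\eta)\}\big|\le C_E\,\eta,\tag{6.4}$$
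$$\big|\{e:(\nu,\tilde y_d+e)\in\mathcal B_k(\eta)\}\big|\le C_E\sqrt\eta\quad\text{for every }\nu.\tag{6.5}$$

*Proof.* Put $\varphi(X)=\lambda(X;0)_+$ if $m(X)\le\eta$, and $\varphi(X)=0$ otherwise. By Lemma 6.1, each $e$ in (6.5) has the form $\nu\Phi_\tau(\xi)$ with $\|\xi\|\le\rho$, $\lambda(X;0)\ge0$ and $m(X)\le\eta$. The area formula and Lemma 6.2 bound the measure of these $e$ by
$$C_E\int_{\|\xi\|\le\rho}\varphi(\xi,\tau)\,d\xi.\tag{6.6}$$

Fix $X_*$ and $d$ as in Lemma 6.3. For $X$ within $3\varepsilon$ of $X_*$, consider the segment $X_t=X+t(d,\iota)$, $0\le t\le T$.

To prove (6.4), take $\iota=1$ and $T=\varepsilon$. For $t<t'$ and $s=\theta(t'-t)$, Lemma 6.3 gives
$$(\lambda(X_{t'};s)-s)_+\ge\tfrac12\lambda(X_t;0)_+.$$
Integration with respect to $s$ yields
$$m(X_{t'})\ge\frac\theta2\int_0^{t'}\lambda(X_t;0)_+\,dt.$$
Let $t'$ run through the parameters with $m(X_{t'})\le\eta$, if there are any, towards their supremum. We obtain
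$$\int_0^T\varphi(X_t)\,dt\le2\eta/\theta.\tag{6.7}$$
By translation invariance of the measure,
$$\int_{|X-X_*|<\varepsilon}\varphi\,dX\le\frac1T\int_{|X-X_*|<3\varepsilon}\int_0^T\varphi(X_t)\,dt\,dX\le C_E\frac\eta T.\tag{6.8}$$
At most $C_E$ such balls cover the range of $X_*$. Integrating (6.6) over $\nu=1/\tau$ proves (6.4).

For (6.5) we may assume $\sqrt\eta\le\varepsilon$. Take $\iota=0$ and $T=\sqrt\eta$. Now Lemma 6.3 gives $\lambda(X_{t'};s)-s\ge\lambda(X_t;0)-T$. So the integral in (6.7) is at most $\eta/\theta+T^2\le2\eta/\theta$. We conclude by applying (6.8) in the slice $\tau=\tau_*$. □

**7. Verification for most data.** We can now answer the question of the introduction.

THEOREM 7.1. *Assume (A1)–(A4) and $h\le h_0$, and put $\mathcal B^h=\mathcal B_0(C_*h^2)\cup\mathcal B_h(C_*h^2)$. For all data outside $\mathcal B^h$ the following holds.*

(i) *(P) and $(P_h)$ have the same finite number of local minimizers. They can be paired such that $\|\hat u-\bar u_h\|\le Ch$.*

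(ii) *Every local minimizer of $(P_h)$ passes the test (5.3), and every local minimizer of (P) satisfies (SSC).*

*If $E$ is rich, then for every $\tilde y_d\in L^2$*
$$\big|\{(\nu,e)\in\mathbb R\times E:(\nu,\tilde y_d+e)\in\mathcal B^h\}\big|\le C_Eh^2.$$
*For each fixed $\nu$, the set of exceptional $e$ has measure at most $C_Eh$.*

*Proof.* The measure bounds come from Theorem 6.4. Outside $\mathcal B^h$, every local minimizer of either problem has $m>C_*h^2$, which gives (ii).

By Theorem 5.2(a), the states of distinct local minimizers of $(P_k)$ are at least $ch^2$ apart. They lie in a compact subset of $L^2$, so their number is finite.

Theorem 5.2(b) assigns to each of them a local minimizer of $(P_l)$. Suppose that two of them, with radii $r\ge r'$, have the same partner. Then their states are less than $2r$ apart, and they coincide by (a). We thus have injections in both directions between two finite sets, and both are bijections. □

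COROLLARY 7.2. *Let $y_d=\sum_i\gamma_i\phi_i$ be a random element of $L^2$, where $(\phi_i)$ is an orthonormal basis. Let $\nu\in[\nu_1,\nu_2],\gamma_1,\gamma_2,\dots$ be independent, each with a bounded density. Then the probability that $\|y_d\|\le R$ and that (i) or (ii) fails is $O(h^2)$. If $\nu$ is deterministic, it is $O(h)$.*

*Proof.* Take a rich space $E=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ and condition on the $\gamma_i$ with $i>n$. □

REMARK 7.3. The assumption $ab\ne0$ enters only through Lemma 6.3, so the test itself is valid without it. The constant $C_*$ is determined by a-priori estimates, but we have not evaluated it numerically. We do not know whether the bound $O(h)$ can be improved for every fixed $\nu$.

**8. Example.** We take the domain and the equation of the example in [15], namely $\Omega=(0,1)^2$ and $-\Delta y+y^3=u$. The mesh consists of congruent squares of diameter $h$, each cut along the direction $(1,1)$.

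THEOREM 8.1. *Let $0<\nu_1<\nu_2$. There are bounds $-a=b>0$, a radius $r_1>0$ and functions $\tilde y_d,z\in L^2$ with $z\neq0$, all independent of $h$, with the following property. Let $E$ be a finite-dimensional space that is not orthogonal to $z$. Then there are $c>0$ and an open subinterval of $(\nu_1,\nu_2)$ such that, for all $\nu$ in it and all small $h$, a set of measure at least $ch^2$ in the unit ball of $E$ consists of elements $e$ for which, with $y_d=\tilde y_d+e$:*

- *$(P_h)$ has a local minimizer $\bar u_h$ with $j_h''(\bar u_h)v^2\ge ch\|v\|^2$ for all $v\in U_h$;*
- *(P) has no stationary point within distance $r_1$ of $\bar u_h$.*

Take $R=\|\tilde y_d\|+1$ and let $E$ be spanned by enough elements of an orthonormal basis. Then Theorems 7.1 and 8.1 both apply, and the exceptional set in $\mathbb R\times E$ has measure of exact order $h^2$. Likewise, the orders of the thresholds in (5.3) and in Corollary 5.3 cannot be improved.

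For the proof we construct a fold of the optimality system and show that the mesh moves it in the unfavourable direction. Upper bounds for such displacements go back to Brezzi, Rappaz and Raviart [4]; here we need a lower bound.

**8.1. A fold.** On $Y=H^2\cap H_0^1$ let
$$W(y)=\tfrac12\|-\Delta y+y^3\|^2=\tfrac12\|\Delta y\|^2+\int_\Omega\big(3y^2|\nabla y|^2+\tfrac12y^6\big)dx.$$
Without control bounds, (P) amounts to minimizing $W(y)+\frac\tau2\|y\|^2-(g,y)$. We have
$$\begin{aligned}W''(y)z^2&=\|\Delta z\|^2+\int_\Omega\big(6y^2|\nabla z|^2+24yz\nabla y\cdot\nabla z+6z^2|\nabla y|^2+15y^4z^2\big)dx,\\W'''(y)z^3&=\int_\Omega\big(36yz|\nabla z|^2+36z^2\nabla y\cdot\nabla z+60y^3z^3\big)dx.\end{aligned}$$
Call $y$ a *fold state* if the lowest eigenvalue $-\tau$ of $W''(y)$ relative to $L^2$ is simple, $1/\tau\in(\nu_1,\nu_2)$, and a normalized eigenfunction $z$ satisfies $W'''(y)z^3>0$.

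The forms $W''(y)$ are compact perturbations of $\|\Delta z\|^2$. Hence the fold states form an open set, on which $(\tau,z)\in\mathbb R\times Y$ is continuous. With $u=-\Delta y+y^3$, the eigenvalue equation reads
$$-\Delta z+3y^2z=-G_0^{3y^2}\big((\tau+6yu)z\big).$$
So $\Delta z\in H_0^1$ depends continuously on $y$. By expansion in sine series, so does $z\in H^3$. We write $\gamma_z=\partial_2z(\cdot,0)$.

LEMMA 8.2. *There is a fold state $y\in C_c^\infty(\Omega)$ for which $\gamma_z$ is not constant.*

*Proof.* Fix $\tau_0$ with $1/\tau_0\in(\nu_1,\nu_2)$. For $n\ge1$ let $\beta_n$ be the minimum of
$$\int_0^1\big(\zeta''^2+2n^2\pi^2\zeta'^2+(n^4\pi^4+\tau_0)\zeta^2\big)dx_2$$
over $\zeta\in H^2\cap H_0^1(0,1)$ with $\zeta'(0)=1$. The minimizer is unique, and $\beta_n$ increases strictly with $n$. Expansion in $\sin n\pi x_1$ shows that the form
$$\|\Delta z\|^2-\beta_1\int_0^1\gamma_z^2\,dx_1\tag{8.1}$$
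has the simple lowest eigenvalue $-\tau_0$. For its eigenfunction, $\gamma_z$ is a nonzero multiple of $\sin\pi x_1$.

Let $\alpha(t)=t^{-1/2}\phi(\ln t)$ with $0\le\phi\in C_c^\infty(\mathbb R)$. Integration by parts gives
$$\int_0^\infty(6\alpha^2+24t\alpha\alpha'+6t^2\alpha'^2)\,dt=6\int_{\mathbb R}(\phi'^2-\tfrac34\phi^2)\,ds.$$
We choose $\phi$ such that this equals $-\beta_1$. Put $y_\ell=\ell^{-1/2}\psi_\ell(x_1)\alpha(x_2/\ell)$. Here $\psi_\ell\in C_c^\infty(0,1)$ satisfies $0\le\psi_\ell\le1$, and as $\ell\to0$ we require $\psi_\ell\to1$ pointwise and $\ell\|\psi_\ell'\|_\infty\to0$.

Substitute $x_2=\ell t$. In $L^4((0,1)\times\operatorname{supp}\alpha)$,
$$\ell^{1/2}y_\ell\to\alpha,\quad\ell^{3/2}\nabla y_\ell\to(0,\alpha'),\quad z/\ell\to t\gamma_z,\quad\nabla z\to(0,\gamma_z).$$
The last two limits are uniform on bounded subsets of $Y$. Indeed, $\|\nabla z(\cdot,s)-\nabla z(\cdot,0)\|_{L^2(0,1)}\le C\sqrt s\|z\|_{H^2}$, and these traces are bounded in $L^6(0,1)$.

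Hence $W''(y_\ell)$ converges in norm to (8.1). For small $\ell$ its lowest eigenvalue is simple and tends to $-\tau_0$, and the eigenfunctions converge in $Y$ up to sign. In the same way,
$$\ell^{-3/2}W'''(y_\ell)z^3\to-36\int_0^\infty t\alpha\,dt\int_0^1\gamma_z^3\,dx_1$$
uniformly on bounded sets. This limit is nonzero at the eigenfunction of (8.1). So $y_\ell$ is as required for small $\ell$. □

**8.2. Displacement of the fold.** Consider a fold state whose control $q=-\Delta y+y^3$ lies in $Y$. Put $w=-\Delta q$ and $-a=b=\|q\|_\infty+1$. Near $w$, and for small $h$, the projection $\Pi$ has no effect. Let $\sigma_h=F_h(w,\tau)-F_0(w,\tau)$.

LEMMA 8.3. *There is such a fold state with $(\sigma_h,z)\le-3h^2$ for all small $h$.*

*Proof.* In this proof, $C$ and the constants in $O(h^2)$ depend only on bounds for $\|q\|_{H^1}$, $\|z\|_{H^3}$ and $\tau$. The terms $o(h^2)$ may depend on $q$ in any way.

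The map $\mathcal M(q)=3(S_0q)^2q+\tau S_0q$ is smooth on $L^2$. For $q_h=G_hw$ we have $\|q_h\|_{H^1}\le C$. By (2.1), (2.2) and duality, $\|S_hP_hq_h-S_0q_h\|\le Ch^2$. Therefore
$$\sigma_h=\mathcal M(q_h)-\mathcal M(q)+O(h^2)=\mathcal M'(q)(q_h-q)+O(h^2)+o(h^2).$$
For all $\tilde q\in L^2$,
$$(\mathcal M(\tilde q),z)=(\tilde q,\Delta z)+W'(S_0\tilde q)z+\tau(S_0\tilde q,z).$$
Differentiation at $q$ and the eigenvalue equation give $(\mathcal M'(q)\dot q,z)=(\dot q,\Delta z)$. With the Ritz projection $z_h=G_h(-\Delta z)$ we arrive at
$$(\sigma_h,z)=(w,z-z_h)+O(h^2)+o(h^2).$$

Let $i_h$ be the nodal interpolation. On our meshes, $\|\nabla(i_hz-z_h)\|\le Ch^2\|z\|_{H^3}$ by the supercloseness estimate of Oganesyan and Rukhovets [12]. Thus $(w,i_hz-z_h)=(\nabla q,\nabla(i_hz-z_h))=O(h^2)$.

For quadratic $z$, the mean of $z-i_hz$ over each triangle equals $-\frac{h^2}{24}(\Delta z+\partial_1\partial_2z)$. By Taylor expansion and density, $h^{-2}(z-i_hz)$ converges weakly in $L^2$ to $-\frac1{24}(\Delta z+\partial_1\partial_2z)$ for every $z\in H^2$. Since $w=-\Delta q$ and $\Delta z\in H_0^1$, Green's formula gives
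$$\limsup_{h\to0}h^{-2}(\sigma_h,z)\le C+\frac1{24}\int_\Gamma\partial_nq\,\partial_1\partial_2z\,ds.\tag{8.2}$$

Now let $q$ and $z$ belong to the fold state of Lemma 8.2, and put
$$q_\epsilon=q+\epsilon\,\psi(x_1)\vartheta(x_2/\epsilon).$$
Here $\psi\in C_c^\infty(0,1)$ and $\vartheta\in C_c^\infty([0,1))$, with $\vartheta(0)=0$ and $\vartheta'(0)=1$. As $\epsilon\to0$, we have $q_\epsilon\to q$ in $H_0^1$. So $S_0q_\epsilon$ is a fold state for small $\epsilon$, and its eigenfunction tends to $z$ in $H^3$. In particular, $C$ in (8.2) can be taken independent of $\psi$ once $\epsilon$ is small.

On the other hand, $\partial_nq_\epsilon$ equals $-\psi$ on the lower edge and vanishes on the others. The boundary integral in (8.2) therefore tends to $-\int_0^1\psi\gamma_z'\,dx_1$. Since $\gamma_z'\ne0$, we can choose first $\psi$ and then $\epsilon$ so that the right-hand side of (8.2) is below $-3$. □

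**8.3. Spurious minimizers.** We can now prove Theorem 8.1. Mark the objects from Lemma 8.3 by a star, keeping the names $z$ and $\sigma_h$. Put $g_*=F_0(w_*,\tau_*)$ and $\tilde y_d=g_*/\tau_*$. Constants may now depend on this fold.

*The continuous problem.* Write $y=y_*+tz+\zeta$ with $\zeta\in Y$ and $\zeta\perp z$. At the fold, the Hessian of $W(y)+\frac\tau2\|y\|^2-(g,y)$ is coercive in $\zeta$. The implicit function theorem eliminates $\zeta$ and leaves a smooth function $\phi(t,\tau,g)$. At $(0,\tau_*,g_*)$,
$$\phi_t=\phi_{tt}=0,\qquad\phi_{ttt}=W'''(y_*)z^3>0,\qquad\nabla_g\phi_t=-z.$$
Let $\kappa(\tau,g)=-\min_t\phi_t(t,\tau,g)$, the minimum being taken near $t=0$. This function is smooth, with $\kappa=0$ and $\nabla_g\kappa=z$ at $(\tau_*,g_*)$. There is $r_1>0$ such that the following holds for nearby $(\tau,g)$.

- If $\kappa<0$, then (P) has no stationary point within $2r_1$ of $q_*$. Indeed, the function $q$ of such a point would be close to $q_*$ in $L^\infty$. The bounds would be inactive, and $\phi_t$ would have a zero.
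- If $\kappa>0$, then $\phi_{tt}\ge c\sqrt\kappa$ at the larger zero of $\phi_t$. Since $\phi_{tt}$ is the Schur complement of the Hessian, we obtain a solution of (2.3) with $Q_0[v]\ge c\sqrt\kappa\|v\|^2$ on $L^2$. It tends to $w_*$ as $(\tau,g)\to(\tau_*,g_*)$.

*The discrete problem.* Let $\epsilon>0$ be small. Let $(\tau,g)$ lie in a small neighborhood of $(\tau_*,g_*)$, which depends on $\epsilon$ but not on $h$, and suppose that
$$-h^2<\kappa(\tau,g)<0.\tag{8.3}$$
Lemma 8.3 and $\|\sigma_h\|\le Ch^2$ give $\kappa(\tau,g-\sigma_h)\ge h^2$ for small $h$. So there is $\bar w$ with
$$F_0(\bar w,\tau)=g-\sigma_h,\qquad Q_0(\bar w,\tau)[v]\ge ch\|v\|^2,\qquad\|\bar w-w_*\|+|\tau-\tau_*|\le\epsilon.$$
Let $\mathcal L=D_wF_0(\bar w,\tau)$, a compact perturbation of the identity. For $v=G_0\omega$, Lemma 3.2 yields $ch\|v\|\le C\|\mathcal L\omega\|$ and $\|\omega\|\le\|\mathcal L\omega\|+C\|v\|$. Hence $\|\mathcal L^{-1}\|\le C/h$.

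Near $(w_*,\tau_*)$, the derivative of $F_h-F_0$ with respect to $(w,\tau)$ has norm $O(h^2)$. This follows from (3.2), (2.2), (4.1) and the duality estimate $\|G_0^\mu(P_hG_0\omega-G_0\omega)\|\le Ch^2\|\omega\|$. Consequently
$$\|F_h(\bar w,\tau)-g\|\le C\epsilon h^2,\qquad\|D_wF_h(w,\tau)-\mathcal L\|\le C(h^2+\|w-\bar w\|).$$
For small $\epsilon$ and $h$, the map $w\mapsto w-\mathcal L^{-1}(F_h(w,\tau)-g)$ is therefore a contraction of a ball of radius $C\epsilon h$ about $\bar w$ into itself.

Its fixed point gives a stationary point $\bar u_h$ of $(P_h)$ within $r_1$ of $q_*$. By (4.2), $j_h''(\bar u_h)v^2\ge\frac c2h\|v\|^2$, so $\bar u_h$ is a local minimizer. By (8.3), (P) has no stationary point within $r_1$ of it.

*The measure.* At $\tau=\tau_*$, the function $e\mapsto\kappa(\tau,\tau(\tilde y_d+e))$ vanishes at $e=0$ and has the gradient $\tau_*P_Ez\ne0$ there. For all $\tau$ near $\tau_*$, condition (8.3) thus describes a layer in $E$ of measure at least $ch^2$. This proves Theorem 8.1. □
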